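# A Short Proof of Convergence for Group Invariant Graph Laplacians

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known symmetry of a dataset can be built into the affinity kernel of its graph Laplacian. Vigder, Hoyos, Thong, Andén, Kileel and Moscovich proved that, for three such kernels, the graph Laplacian converges pointwise to an explicit operator on the quotient manifold $\mathcal M/G$, at a rate governed by $\dim\mathcal M-\dim G$. They use a separate argument for each kernel, and two of these rest on earlier convergence theorems. We give one short proof for all three that assumes no such theorem. It combines a chart in which the minimum kernel is exactly Gaussian with an elementary inequality for weighted averages. The resulting bound holds for every sample size and every bandwidth in $(0,1]$.

## 1 Introduction

Graph Laplacians recover the geometry of a manifold from pairwise affinities between samples. In many datasets, points related by a known transformation, such as two rotations of one image, describe the same object. The relevant geometry is then that of the space of orbits, and one can reach it by using affinities that depend only on orbits.

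Vigder et al. [15] analyze three ways of doing this: minimizing over the group, averaging over the group, and passing to invariant features. Their main theorem identifies the limiting operator in each case. It also shows that the sampling error is that of a manifold whose dimension has been lowered by the dimension of the group.

The three conclusions have the same form, so we ask: *does one elementary computation give all of them?* It does. For the trivial group, the minimum kernel is the ordinary Gaussian kernel. A single lemma about the minimum kernel can therefore be applied to the quotient, to the data manifold, to one orbit, and to the feature manifold.

### 1.1 Our Contributions

We prove the main theorem of [15] in full (Theorem 3.1), with the error

$$O(\varepsilon)+O_P\big(n^{-1/2}\varepsilon^{-1/2-(\dim\mathcal M-\dim G)/4}\big)$$

for $n$ samples and bandwidth $\varepsilon$. Three observations shorten the proof.

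1. **The minimum kernel is exactly Gaussian in a chart.** The metric in this chart is Euclidean up to quadratic terms, so the bias is the Gaussian mean of one Taylor polynomial. This replaces the global distance comparison, the shrinking neighborhoods, the expansions of the kernel and volume form, and the separate improvement of the remainder in [15, Appendix C].

2. **The bias formula also controls the variance.** It suffices to apply it to $(f(x)-f)^2$. This replaces the three second-moment expansions and Bernstein's inequality in [15, Section 4.1]. The diagonal term is kept in the sum, where it keeps the denominator away from zero.

3. **The integral kernel needs only a pointwise upper bound.** The improved rate follows from the triangle inequality. This replaces the convergence theorem of Rosen et al. [13], on which [15, Section 4.2] relies.

Beyond calculus on manifolds, we use only the four textbook facts stated in Appendix A. Non-uniform sampling (Corollary 3.2) and the faster rate at critical points (Remark 4.2) follow from the same argument.

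### 1.2 Related Work

**Pointwise convergence.** The Euclidean theory is developed in [1, 2, 6, 14], and the form of the error above is that of Singer [14]. Xu and Singer [18] and Xu [17] treat general metrics and symmetric divergences. Like [1] and [15], they use agreement with the squared geodesic distance up to a fourth-order error. Our Eq. (9) is a local estimate of this type, with a direct proof.

**Group-averaged kernels.** The improved rate for averaged kernels is due to Landa and Shkolnisky [9] for planar rotations, and to Hoyos and Kileel [8] and Rosen et al. [13] for compact groups. We take the change of variables in Eq. (8) from this line of work. The quotient formulas in Lemma 4.3 are classical (see [7, Chapter II]) and play the same role in [15]. We include their proofs.

**Analytic and probabilistic tools.** Using the Morse lemma in Laplace's method is standard [16, Chapter IX], and the square-root construction of the chart follows Palais [12]. Our inverse-moment bound (5) is a weighted analogue of a binomial inequality used in kernel regression [5, Lemma 4.1]. Moments of such ratios are studied more generally in [3].

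## 2 Background on Graph Laplacians

Let $\mathcal M\subset\mathbb R^D$ be a compact smooth $d$-dimensional submanifold without boundary, with the induced metric and volume $dV_{\mathcal M}$. We do not require it to be connected. Our sign convention is $\Delta=-\operatorname{div}\nabla$. In dimension zero, volume means counting measure, and gradients and Laplacians vanish.

For points $x_1,\dots,x_n\in\mathcal M$ and a positive kernel $W$, the random-walk graph Laplacian is

$$(L_{RW}f)(x_i)=\frac{\sum_{j=1}^nW(x_i,x_j)\,\big(f(x_i)-f(x_j)\big)}{\sum_{j=1}^nW(x_i,x_j)}.\tag{1}$$

The classical choice of $W$ is the Gaussian kernel $K(x,y)=e^{-\|x-y\|^2/\varepsilon}$.

As in [15], the evaluation point $x_i=x$ is held fixed and the other samples are random. Constants may depend on $x$, the geometry, the sampling density and the test function. They never depend on $n\ge1$ or $\varepsilon\in(0,1]$. We write $a\asymp b$ if $a/b$ lies between two positive constants.

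## 3 Setting and Main Results

### 3.1 Group Invariant Kernels

Let $G$ be a compact Lie group of dimension $p$, with Haar probability measure $\eta$. Suppose that $G$ acts on $\mathbb R^D$ by isometries and preserves $\mathcal M$, and that the action on $\mathcal M$ is smooth and free. The Riemannian quotient $\mathcal N=\mathcal M/G$ has dimension $q=d-p$, and we write $\pi(x)=[x]$ for the quotient map. Every smooth invariant function has the form $f=\bar f\circ\pi$ with $\bar f$ smooth.

The map $\alpha\mapsto\alpha\cdot x$ identifies $G$ with the orbit $G\cdot x$. The volume measure of the orbit is invariant, so under this identification

$$dV_{G\cdot x}=\delta(x)\,d\eta,\qquad \delta(x)=\operatorname{Vol}(G\cdot x)>0.\tag{2}$$

As in [15], $\delta$ is taken to be smooth. The **minimum**, **integral** and **invariant features** kernels are

$$K_{\min}(x,y)=\max_{\alpha\in G}K(x,\alpha\cdot y),\qquad K_{\mathrm{int}}(x,y)=\int_GK(x,\alpha\cdot y)\,d\eta(\alpha),\qquad K_{\mathrm{IF}}(x,y)=K(\phi(x),\phi(y)).$$

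Here $\phi\colon\mathcal M\to\mathbb R^E$ is a smooth invariant map that induces a diffeomorphism $\bar\phi$ from $\mathcal N$ onto the submanifold $\operatorname{im}\phi$. We give $\operatorname{im}\phi$ the metric induced by $\mathbb R^E$ and define $p_\phi$ by $\phi_*(dV_{\mathcal M})=p_\phi\,dV_{\operatorname{im}\phi}$. Each kernel depends only on $[x]$ and $[y]$.

### 3.2 Convergence of the Graph Laplacian

**Theorem 3.1** (Vigder et al. [15, Theorem 3.7]). *In the setting above, let $x_1,\dots,x_n$ be independent uniform samples from $\mathcal M$, and let $f$ be smooth and $G$-invariant. Form $L_{RW}$ with one of the three kernels. Then*

$$\frac4\varepsilon(L_{RW}f)(x_i)=\mathcal D\bar f([x_i])+O(\varepsilon)+O_P\Big(\frac1{n^{1/2}\varepsilon^{1/2+(d-p)/4}}\Big),\tag{3}$$

*where the operator $\mathcal D$ is as follows.*

1. *For the minimum kernel, $\mathcal D=\Delta_{\mathcal N}-2\langle\nabla_{\mathcal N}\log\bar\delta,\nabla_{\mathcal N}(\cdot)\rangle$.*
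2. *For the integral kernel, $\mathcal D=\Delta_{\mathcal N}-\langle\nabla_{\mathcal N}\log\bar\delta,\nabla_{\mathcal N}(\cdot)\rangle$.*
3. *For the invariant features kernel, $\mathcal Dh=\big(\mathcal D_{\operatorname{im}\phi}(h\circ\bar\phi^{-1})\big)\circ\bar\phi$, with*
$$\mathcal D_{\operatorname{im}\phi}=\Delta_{\operatorname{im}\phi}-2\langle\nabla_{\operatorname{im}\phi}\log p_\phi,\nabla_{\operatorname{im}\phi}(\cdot)\rangle.$$

Section 4 proves a finite-sample form of this statement. Given $x_i=x$, the term $O(\varepsilon)$ is deterministic, and the last term is a random variable $R$ with

$$\mathbb E|R|\le C\,n^{-1/2}\varepsilon^{-1/2-q/4}\qquad\text{for all }n\ge1,\ 0<\varepsilon\le1.\tag{4}$$

Markov's inequality then gives (3), whether $\varepsilon$ is fixed or varies with $n$.

**Corollary 3.2** (cf. [15, Corollary 3.9]). *Suppose instead that the samples have a smooth density $\rho$ whose orbit average $\tilde\rho([y])=\int_G\rho(\alpha\cdot y)\,d\eta(\alpha)$ is positive. Then (3) and (4) hold with $\mathcal D-2\langle\nabla\log\tilde\rho,\nabla(\cdot)\rangle$ in place of $\mathcal D$. The added term uses the quotient metric for the first two kernels, and the metric pulled back by $\bar\phi$ for the third.*

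*Proof.* Moving each $x_j$, $j\ne i$, by an independent Haar-distributed group element leaves (1) unchanged. So we may assume that $\rho=\tilde\rho\circ\pi$, which makes the sampling law invariant. Section 4 then applies, with the densities on $\mathcal N$, $\mathcal M$ and $\operatorname{im}\phi$ multiplied by $\tilde\rho$, $\tilde\rho\circ\pi$ and $\tilde\rho\circ\bar\phi^{-1}$. By Lemma 4.4, this adds the stated term. ∎

## 4 Proof of Theorem 3.1

Section 4.1 reduces the theorem to three properties of the kernel, and Sections 4.2–4.4 check them.

### 4.1 Reduction to Three Properties

**Lemma 4.1** (Weighted averages). *Let $Y,Y_1,Y_2,\dots$ be i.i.d. Let $k$ and $\psi$ be bounded measurable functions with $0<k\le A$, where $A\ge1$. Put*

$$m=\mathbb E\,k(Y),\qquad b=\frac{\mathbb E[k(Y)\psi(Y)]}m,\qquad v=\frac{\mathbb E[k(Y)\psi(Y)^2]}m.$$

*Then for every $n\ge1$,*

$$\mathbb E\left|\frac{\sum_{j<n}k(Y_j)\psi(Y_j)}{1+\sum_{j<n}k(Y_j)}-b\right|\le4A^{3/2}\sqrt{\frac v{nm}}.$$

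*Proof.* Write $k_j=k(Y_j)$, $T=1+\sum_{j<n}k_j$ and $U=\sum_{j<n}k_j(\psi(Y_j)-b)$. The difference to be estimated is $(U-b)/T$. We have $b^2\le v$, and the summands of $U$ are independent and centered, so

$$\mathbb EU^2\le nA\,\mathbb E\big[k(Y)(\psi(Y)-b)^2\big]=nAm(v-b^2)\le nAmv.$$

To control $T$, use two further samples and set $T'=k_1+\dots+k_{n+1}\le2AT$. The $n(n+1)$ variables $k_jk_l/T'^2$ with $j\ne l$ are identically distributed, and their sum is at most $1$. Since $k_n$, $k_{n+1}$ and $T$ are independent,

$$m^2\,\mathbb ET^{-2}=\mathbb E\frac{k_nk_{n+1}}{T^2}\le4A^2\,\mathbb E\frac{k_nk_{n+1}}{T'^2}\le\frac{4A^2}{n^2}.\tag{5}$$

Cauchy–Schwarz now gives $\mathbb E(|U|/T)\le2A^{3/2}\sqrt{v/(nm)}$. Finally, since $T\ge1$,

$$|b|\,\mathbb ET^{-1}\le\sqrt v\;\mathbb ET^{-1/2}\le\sqrt v\,(\mathbb ET^{-2})^{1/4}\le\sqrt{2Av/(nm)}.$$

Adding the two bounds proves the lemma. ∎

Fix $x\in\mathcal M$, let $Y$ be uniform on $\mathcal M$, and let $K_G$ be one of the three kernels. Define

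$$B_\varepsilon(f)=\frac{\mathbb E\big[K_G(x,Y)(f(x)-f(Y))\big]}{\mathbb E\,K_G(x,Y)}.$$

We will verify the following properties, with constants $A\ge1$ and $c>0$.

- **(a)** $K_G(x,y)\le A\,K_G(x,x)$ for all $y\in\mathcal M$.
- **(b)** $\mathbb E\,K_G(x,Y)\ge c\,\varepsilon^{q/2}K_G(x,x)$.
- **(c)** $B_\varepsilon(f)=\frac\varepsilon4\mathcal D\bar f([x])+O(\varepsilon^2)$ for every smooth invariant $f$.

These imply the theorem. Apply Lemma 4.1 to the samples $x_j$, $j\ne i$, with

$$k=K_G(x,\cdot)/K_G(x,x),\qquad\psi=f(x)-f.$$

The ratio in the lemma is exactly (1), and $b=B_\varepsilon(f)$. Property (a) gives $k\le A$, and (b) gives $m\ge c\,\varepsilon^{q/2}$. The function $\psi^2$ is smooth, invariant and zero at $x$, so (c) applied to $\psi^2$ gives

$$v=-B_\varepsilon(\psi^2)=O(\varepsilon).\tag{6}$$

Hence $R=\frac4\varepsilon\big((L_{RW}f)(x)-B_\varepsilon(f)\big)$ satisfies (4). Property (c) applied to $f$ then gives (3).

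**Remark 4.2.** If $\nabla_{\mathcal M}f(x)=0$, then $\psi^2$ vanishes to fourth order at $x$, and (c) improves (6) to $v=O(\varepsilon^2)$. Thus $\mathbb E|R|=O(n^{-1/2}\varepsilon^{-q/4})$, which is the rate stated in [15, Remark 3.12].

### 4.2 Minimum Kernel

The next two lemmas serve all three kernels. They are proved in Appendices B and C.

**Lemma 4.3** (Passing to the quotient). *We have $\pi_*(dV_{\mathcal M})=\bar\delta\,dV_{\mathcal N}$. Moreover, every smooth invariant $f$ satisfies*

$$\Delta_{\mathcal M}f=\big(\Delta_{\mathcal N}\bar f-\langle\nabla_{\mathcal N}\log\bar\delta,\nabla_{\mathcal N}\bar f\rangle\big)\circ\pi.\tag{7}$$

**Lemma 4.4** (Gaussian averages). *Let $Y$ be any random point of $\mathcal M$ such that $[Y]$ has a smooth positive density $\sigma$ with respect to $dV_{\mathcal N}$. Then $\mathbb E\,K_{\min}(x,Y)\asymp\varepsilon^{q/2}$, and every smooth invariant $f$ satisfies*

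$$\frac{\mathbb E\big[K_{\min}(x,Y)(f(x)-f(Y))\big]}{\mathbb E\,K_{\min}(x,Y)}=\frac\varepsilon4\Big(\Delta_{\mathcal N}\bar f-2\langle\nabla_{\mathcal N}\log\sigma,\nabla_{\mathcal N}\bar f\rangle\Big)([x])+O(\varepsilon^2).$$

With the trivial group, Lemma 4.4 is a statement about the Gaussian kernel $K$ on an arbitrary compact submanifold without boundary. We call this its *Euclidean case*.

For the minimum kernel, (a) holds because $K_{\min}(x,y)\le1=K_{\min}(x,x)$. By Lemma 4.3, a uniform $Y$ has $\sigma=\bar\delta/\operatorname{Vol}(\mathcal M)$. Lemma 4.4 then gives (b) and (c), which proves part 1.

### 4.3 Integral Kernel

For every $\alpha\in G$, the points $\alpha\cdot Y$ and $Y$ have the same law. So for continuous invariant $h$,

$$\mathbb E\big[K_{\mathrm{int}}(x,Y)h(Y)\big]=\int_G\mathbb E\big[K(x,\alpha\cdot Y)\,h(\alpha\cdot Y)\big]\,d\eta(\alpha)=\mathbb E\big[K(x,Y)h(Y)\big].\tag{8}$$

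The Euclidean case of Lemma 4.4 on $\mathcal M$ therefore gives

$$\mathbb E\,K_{\mathrm{int}}(x,Y)\asymp\varepsilon^{d/2},\qquad B_\varepsilon(f)=\tfrac\varepsilon4\Delta_{\mathcal M}f(x)+O(\varepsilon^2).$$

By (7), the second formula is (c).

Let $\kappa(\varepsilon)=K_{\mathrm{int}}(x,x)$. By (2), this is the uniform average of $K(x,\cdot)$ over the $p$-dimensional manifold $G\cdot x$. The Euclidean case of Lemma 4.4 on that manifold gives $\kappa(\varepsilon)\asymp\varepsilon^{p/2}$. Since $d-p=q$, property (b) follows.

To prove (a), we may replace $y$ by a point of its orbit nearest to $x$. Then for every $\alpha\in G$,

$$\|x-\alpha\cdot x\|\le\|x-\alpha\cdot y\|+\|y-x\|\le2\|x-\alpha\cdot y\|.$$

Consequently

$$K_{\mathrm{int}}(x,y)\le\kappa(4\varepsilon)\le C\varepsilon^{p/2}\le A\,\kappa(\varepsilon),$$

where for $4\varepsilon>1$ the middle inequality follows from $\kappa\le1$. This proves part 2.

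### 4.4 Invariant Features Kernel

Again $K_{\mathrm{IF}}(x,y)\le1=K_{\mathrm{IF}}(x,x)$, which is (a). Lemma 4.3 gives $\phi_*(dV_{\mathcal M})=\bar\phi_*(\bar\delta\,dV_{\mathcal N})$. As $\bar\phi$ is a diffeomorphism, the density $p_\phi/\operatorname{Vol}(\mathcal M)$ of $\phi(Y)$ on the $q$-dimensional manifold $\operatorname{im}\phi$ is smooth and positive. Apply the Euclidean case of Lemma 4.4 on $\operatorname{im}\phi$ to the function $\bar f\circ\bar\phi^{-1}$ at the point $\phi(x)$. This gives (b) and (c), and proves part 3. ∎

## 5 Conclusion

All three limits come from one Gaussian integral. All three rates have the same explanation: the total weight at a point is, on average, at least of order $n\varepsilon^{q/2}$ times the largest single weight. For the integral kernel, averaging over $G$ leaves the mean weight unchanged and lowers the largest weight by a factor of order $\varepsilon^{p/2}$.

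Like the theorem itself, the argument is pointwise and assumes a free action. It bounds the mean absolute error and does not address exponential tail bounds or the convergence of eigenvectors.

## References

[1] M. Belkin and P. Niyogi. Towards a theoretical foundation for Laplacian-based manifold methods. *J. Comput. System Sci.* 74 (2008), 1289–1308.

[2] R. R. Coifman and S. Lafon. Diffusion maps. *Appl. Comput. Harmon. Anal.* 21 (2006), 5–30.

[3] P. Doukhan and G. Lang. Evaluation for moments of a ratio with application to regression estimation. arXiv:0805.0228.

[4] S. Gallot, D. Hulin and J. Lafontaine. *Riemannian Geometry*, 3rd ed. Springer, 2004.

[5] L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[6] M. Hein, J.-Y. Audibert and U. von Luxburg. Graph Laplacians and their convergence on random neighborhood graphs. *J. Mach. Learn. Res.* 8 (2007), 1325–1368.

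[7] S. Helgason. *Groups and Geometric Analysis*. American Mathematical Society, 2000.

[8] P. Hoyos and J. Kileel. Diffusion maps for group-invariant manifolds. arXiv:2303.16169.

[9] B. Landa and Y. Shkolnisky. The steerable graph Laplacian and its application to filtering image datasets. *SIAM J. Imaging Sci.* 11 (2018).

[10] J. M. Lee. *Introduction to Smooth Manifolds*, 2nd ed. Springer, 2013.

[11] J. M. Lee. *Introduction to Riemannian Manifolds*, 2nd ed. Springer, 2018.

[12] R. S. Palais. Morse theory on Hilbert manifolds. *Topology* 2 (1963), 299–340.

[13] E. Rosen, P. Hoyos, X. Cheng, J. Kileel and Y. Shkolnisky. The $G$-invariant graph Laplacian Part I: Convergence rate and eigendecomposition. *Appl. Comput. Harmon. Anal.* (2024). arXiv:2303.17001.

[14] A. Singer. From graph to manifold Laplacian: the convergence rate. *Appl. Comput. Harmon. Anal.* 21 (2006), 128–134.

[15] Y. Vigder, P. Hoyos, D. Thong, J. Andén, J. Kileel and A. Moscovich. Group invariant spectral embedding. arXiv:2607.08987.

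[16] R. Wong. *Asymptotic Approximations of Integrals*. SIAM, 2001.

[17] L. Xu. On the convergence of graph Laplacians with a symmetric divergence. arXiv:2607.05892.

[18] L. Xu and A. Singer. Manifold learning in metric spaces. arXiv:2503.16187.

## Appendix A. Facts from Riemannian Geometry

**(F1) Quotients** [11, Corollary 2.29]. The space $\mathcal N$ is a smooth $q$-manifold with a unique metric for which $\pi$ is a Riemannian submersion. That is, $d\pi_y$ maps the horizontal space $H_y=T_y\mathcal M\cap T_y(G\cdot y)^\perp$ isometrically onto $T_{[y]}\mathcal N$. The orbits, being the fibers of $\pi$, are compact embedded $p$-manifolds.

**(F2) Horizontal geodesics** [4, Proposition 2.109]. A Riemannian submersion maps a geodesic with horizontal initial velocity to a geodesic. Thus $\pi(\exp_xu)=\exp_{[x]}(d\pi_xu)$ for $u\in H_x$.

**(F3) Geodesics and normal coordinates** [11, Chapter 5]. The Euclidean acceleration of a geodesic of $\mathcal M$ is orthogonal to $\mathcal M$. In normal coordinates $u$ on any Riemannian manifold, the matrix of the metric is $I+O(\|u\|^2)$.

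**(F4) Tubular neighborhoods** [10, Theorem 6.24]. For a compact submanifold $Z\subset\mathbb R^D$ there is $r>0$ such that $(z,\nu)\mapsto z+\nu$ maps $\{(z,\nu):z\in Z,\ \nu\perp T_zZ,\ \|\nu\|<r\}$ diffeomorphically onto a neighborhood of $Z$.

A shortest segment from a point to $Z$ meets $Z$ orthogonally, so the injectivity in (F4) gives $\operatorname{dist}(z+\nu,Z)=\|\nu\|$ on this neighborhood. In particular, $\operatorname{dist}(\cdot,Z)^2$ is smooth there.

## Appendix B. Proof of Lemma 4.3

By (F1), $T_y\mathcal M$ is the orthogonal sum of $T_y(G\cdot y)$ and an isometric copy of $T_{[y]}\mathcal N$. In coordinates in which $\pi$ is a projection, the volume density of $\mathcal M$ is therefore that of the orbit times that of $\mathcal N$. Integrating first over the orbits gives $\pi_*(dV_{\mathcal M})=\bar\delta\,dV_{\mathcal N}$.

The function $\Delta_{\mathcal M}f$ is invariant because $G$ acts by isometries. By (F1), the gradient of an invariant function is the horizontal lift of its gradient on $\mathcal N$. For any smooth $h$ on $\mathcal N$, integration by parts on $\mathcal M$ and then on $\mathcal N$ gives

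$$\int_{\mathcal N}h\,\overline{\Delta_{\mathcal M}f}\;\bar\delta\,dV_{\mathcal N}=\int_{\mathcal M}\langle\nabla(h\circ\pi),\nabla f\rangle\,dV_{\mathcal M}=\int_{\mathcal N}\langle\nabla h,\nabla\bar f\rangle\,\bar\delta\,dV_{\mathcal N}=-\int_{\mathcal N}h\operatorname{div}(\bar\delta\,\nabla\bar f)\,dV_{\mathcal N}.$$

Hence $\overline{\Delta_{\mathcal M}f}=-\bar\delta^{-1}\operatorname{div}(\bar\delta\,\nabla\bar f)$, which is (7). ∎

## Appendix C. Proof of Lemma 4.4

Let $Z=G\cdot x$ and $S([y])=\operatorname{dist}(y,Z)^2$, with distance measured in $\mathbb R^D$. Then $K_{\min}(x,y)=e^{-S([y])/\varepsilon}$. The function $S$ is continuous on $\mathcal N$ and vanishes only at $[x]$.

### Step 1: Distance to the Orbit

Identify $H_x$ isometrically with $\mathbb R^q$. By (F2), the map $u\mapsto[\exp_xu]$ gives normal coordinates on $\mathcal N$ near $[x]$. By (F4), $S$ is smooth near $u=0$. Taylor's formula and (F3) give

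$$\exp_xu=x+u+a(u)+O(\|u\|^3),$$

where $a(u)$ is quadratic in $u$ and orthogonal to $T_x\mathcal M$. The vectors $u$ and $a(u)$ are orthogonal to each other, and both are orthogonal to $T_xZ$. So for small $u$, (F4) gives

$$\operatorname{dist}\big(x+u+a(u),Z\big)=\sqrt{\|u\|^2+\|a(u)\|^2}=\|u\|+O(\|u\|^3).$$

Distance to a set is 1-Lipschitz, and therefore

$$S(u)=\|u\|^2+O(\|u\|^4).\tag{9}$$

### Step 2: A Chart in Which the Kernel Is Gaussian

Write $S(u)=u^\top Q(u)\,u$, where $Q(u)=\int_0^1(1-t)\,S''(tu)\,dt$ and $S''$ is the Hessian matrix. The matrix $Q$ is smooth and symmetric. Since $S$ is smooth, (9) gives $Q(u)=I+O(\|u\|^2)$. Near the origin, set

$$w=Q(u)^{1/2}u.$$

This map is smooth with Jacobian matrix $I+O(\|u\|^2)$, so $w$ is a coordinate system. In it $S=\|w\|^2$ exactly, and the matrix of the metric is still $I+O(\|w\|^2)$. Hence, for smooth $h$,

$$dV_{\mathcal N}=J\,dw\quad\text{with }J=1+O(\|w\|^2),\qquad\Delta_{\mathcal N}h([x])=-\sum_{l=1}^q\partial_{w_l}^2h(0).\tag{10}$$

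### Step 3: Integration

We claim that every smooth $h$ on $\mathcal N$ satisfies

$$(\pi\varepsilon)^{-q/2}\int_{\mathcal N}e^{-S/\varepsilon}h\,dV_{\mathcal N}=h([x])+\frac\varepsilon4\sum_{l=1}^q\partial^2_{w_l}(hJ)(0)+O(\varepsilon^2).\tag{11}$$

Fix a small open ball about $w=0$. Outside it, $S$ has a positive lower bound by compactness, so that part of the integral is exponentially small in $1/\varepsilon$. Inside it, we are integrating $hJ$ against the centered Gaussian density with covariance $\frac\varepsilon2I$. Replace $hJ$ by its cubic Taylor polynomial. The remainder $O(\|w\|^4)$ contributes $O(\varepsilon^2)$, and extending the integral of the polynomial to $\mathbb R^q$ changes it by an exponentially small amount. The linear and cubic terms have mean zero, and the constant and quadratic terms give (11).

Taking $h=\sigma$ in (11) gives

$$(\pi\varepsilon)^{-q/2}\,\mathbb E\,K_{\min}(x,Y)=\sigma([x])+O(\varepsilon).\tag{12}$$

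The left side is positive and continuous on $(0,1]$ and has a positive limit at $0$. It therefore lies between two positive constants, which is the first assertion.

Next take $h=\sigma\cdot(f(x)-\bar f)$, which vanishes at $[x]$. By (10) and the product rule,

$$\sum_{l}\partial_{w_l}^2(hJ)(0)=-\Delta_{\mathcal N}h([x])=\big(\sigma\,\Delta_{\mathcal N}\bar f-2\langle\nabla_{\mathcal N}\sigma,\nabla_{\mathcal N}\bar f\rangle\big)([x]).$$

Dividing (11) by (12) gives the second assertion. ∎

## Appendix D. Table of Notation

| Notation | Meaning |
|---|---|
| $\mathcal M,\ G,\ \mathcal N$ | Data manifold, group and quotient, of dimensions $d$, $p$ and $q=d-p$ |
| $[x],\ \bar f$ | Image of $x$ in $\mathcal N$, and the function on $\mathcal N$ induced by $f$ |
| $\eta,\ \delta$ | Haar probability measure and orbit volume |
| $K,\ K_G$ | Gaussian kernel, and any one of $K_{\min}$, $K_{\mathrm{int}}$, $K_{\mathrm{IF}}$ |
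| $L_{RW},\ B_\varepsilon,\ \mathcal D$ | Graph Laplacian, its population version at $x$, and the limiting operator |
| $\sigma$ | Density of $[Y]$ on $\mathcal N$ |
| $S,\ w$ | Squared distance to $G\cdot x$, and coordinates in which it is a sum of squares |
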